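\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large \bf Extreme Value Statistics of Random Matrices\\[4pt] at Infinite Multi-criticality}

\vspace{24pt}
{\bf Abstract}
\end{center}

\noindent
We study the largest eigenvalue of a random $N\times N$ Hermitian matrix in the multi-critical potential with spectral density proportional to $x^{1/2}(1-x)^{2k+1/2}$, when the order $k$ tends to infinity together with $N$. We prove that, at any relative rate, an explicit M\"obius function of the largest eigenvalue has the limiting distribution function $s^{5/144}$ on $[0,1]$. For $k$ proportional to $\log N$ the fluctuations are of order one, and for larger $k$ the rescaled limit has a heavy tail. The same law, and an explicit determinantal process, arise for other ensembles with a log-concave spectral density and a suitably flat effective potential. Using the known limit of the correlation kernel at fixed $k$, we also show that the higher order Tracy-Widom distributions, with all deformation parameters zero, converge to $((1+s)/2)^{5/144}$ on $[-1,1]$. This establishes the limit whose existence was conjectured by Claeys and Olver and shows that it has no jump. The exponent $5/144$ is the sum of a series whose first term is the one-instanton coefficient $1/(8\pi)$.

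\tableofcontents

\section{Introduction}

The fluctuations of the largest eigenvalue of a random matrix depend on very few features of the ensemble. Consider $N\times N$ Hermitian matrices with weight $e^{-N\mathrm{Tr}V(M)}$, and write $\PP_N(z)$ for the probability that $\lmax<z$. Two functions govern this probability at large $N$. One is the spectral density $\rho$. The other is the effective potential
\begin{equation}\label{Adef}
A(x)=V(x)-2\int\log|x-t|\,\rho(t)\,dt-\mathrm{const},
\end{equation}
which is non-negative and vanishes on the support of $\rho$.

A square root edge of $\rho$ leads to the Tracy-Widom distribution \cite{TW}. For a multi-critical potential of order $k$ the density vanishes with exponent $2k+1/2$, and one finds instead the higher order distribution
\begin{equation}\label{Fk}
F_k(s)=\det\big(I-K^{(k)}\big)_{L^2(s,\infty)}
\end{equation}
of Claeys, Its and Krasovsky \cite{CIK} (see also \cite{AA}). Here $K^{(k)}$ is the kernel attached to the $2k$-th equation of the Painlev\'e I hierarchy. We normalise it as in \cite{CIK,CO} and set all deformation parameters to zero. That this kernel arises from matrix models was proved in \cite{CV} for $k=1$ and by Dai, Du and Lu \cite{DDL} for all $k$, and the left tail of $F_k$ is now known including its constant \cite{DLXYZ}.

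A standard family of examples \cite{CO} consists of the polynomials $V_k$ of degree $2k+2$ with spectral density
\begin{equation}\label{rhok}
\rho_k(x)=c_k\,x^{1/2}(1-x)^{2k+1/2},\qquad 0\le x\le 1,
\end{equation}
where $c_k$ normalises the mass to one. Atkin and Zohren \cite{AZ} analysed the large deviations of $\lmax$ for this family. In their picture the right tail is produced by one eigenvalue tunnelling from the bulk to a hard wall at $z$. This instanton has action $A(z)$, which grows like $(z-1)^{2k+3/2}$, and each further instanton costs another factor $e^{-NA(z)}$.

The action becomes flatter as $k$ increases. Once $k$ is comparable with $\log N$, there is a macroscopic interval on which tunnelling costs nothing, and the instanton expansion loses its small parameter. What is the distribution of the largest eigenvalue when the order of multi-criticality grows with the size of the matrix? We find that one formula covers every rate of growth.

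\begin{theorem}\label{thm:main}
For the potential $V_k$ define $q=q_{N,k}\in(0,1)$ by $N\int_q^1\rho_k=1$. If $N\to\infty$ and $k\to\infty$, at any relative rate, then
\begin{equation}\label{mainlaw}
\sup_{q\le z\le 2-q}\left|\,\PP_N(z)-\left[\frac{2-q}{2-2q}\Big(1-\frac qz\Big)\right]^{5/144}\right|\longrightarrow0 .
\end{equation}
Moreover $-2k\log(1-q)\sim\log N$.
\end{theorem}

The expression in square brackets increases from $0$ to $1$, so \eqref{mainlaw} describes the whole distribution. It contains three regimes.
\begin{itemize}
\item If $k/\log N\to0$, then $(\lmax-1)/(1-q)$ has the limiting distribution function $((1+s)/2)^{5/144}$ on $[-1,1]$.
\item If $\log N/(2k)\to\tau\in(0,\infty)$, then $\lmax$ has, without rescaling, a continuous limit law with support $[1-e^{-\tau},1+e^{-\tau}]$.
\item If $k/\log N\to\infty$, then $2k\lmax/\log N$ has the limiting distribution function $(1-1/s)^{5/144}$ on $[1,\infty)$.
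\end{itemize}
We can also take the two limits one after the other.

\begin{theorem}\label{thm:TW}
For $-1\le s\le 1$,
\begin{equation}\label{Finf}
\lim_{k\to\infty}F_k(s)=\Big(\frac{1+s}{2}\Big)^{5/144}.
\end{equation}
At the left end point, $F_k(-1)=k^{-5/144+o(1)}$.
\end{theorem}

We know of no earlier work on the joint limit. The closest work is that of Claeys and Olver \cite[Section 4.4]{CO} on the iterated limit. From numerics and a formal Riemann-Hilbert problem they conjectured that $F_k$ tends to a distribution on $[-1,1]$. They gave no closed form, and left open whether the limit jumps at $-1$. Theorem \ref{thm:TW} shows that it does not, although about $83\%$ of its mass lies in $[-1,-0.99]$. We do not use or analyse their formal Riemann-Hilbert problem. An infinite order limit was also considered in \cite{KZ}, for unitary matrix models, whose multi-critical distributions form a different family.

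Effective potentials that vanish at an isolated point outside the support have been studied in \cite{Birth,FGSW}. For Coulomb gases in the plane, Butez, Garc\'ia-Zelada, Nishry and Wennman \cite{BGNW} showed that the outliers in an uncharged region form a Bergman process, and Ameur and Jahic \cite{AJ} found Szeg\H o type kernels for outposts of the droplet. Like these authors we pass to a limiting Hilbert space of analytic functions, an idea which for extremal polynomials goes back to Szeg\H o and Widom \cite{Widom}. In our setting the bulk and the flat interval contribute to the limiting norm at the same order, and their interaction produces the exponent.

The paper is organised as follows. Section \ref{sec:poly} expresses the gap probability through weighted polynomials and gives estimates that are uniform over log-concave densities. Section \ref{sec:flat} proves a general limit theorem for flat edges. In Section \ref{sec:apply} we deduce Theorems \ref{thm:main} and \ref{thm:TW} and treat some potentials independent of $N$. Section \ref{sec:inst} relates the exponent to instantons, and Section \ref{sec:concl} concludes. Appendix \ref{app} proves the lemma on log-concave densities used in Section \ref{sec:poly}.

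\section{Weighted Polynomials and Gap Probabilities}\label{sec:poly}

\subsection{Reproducing Kernels in Presence of a Hard Wall}

We regard an ensemble as specified by a probability density $\rho$ and a continuous $A\ge0$ vanishing on its support, with $V$ given by \eqref{Adef}. Put
\[
\varrho=N\rho,\qquad U(x)=\int\log|x-t|\,\varrho(t)\,dt,\qquad\theta=e^{-NA}.
\]
The eigenvalues have joint density proportional to $\Delta(\lambda)^2\prod_i\theta(\lambda_i)e^{-2U(\lambda_i)}$, where $\Delta$ is the Vandermonde determinant. Under an affine change of variable $\varrho$ transforms as a density and $\theta$ as a function. A hard wall at $z$ replaces $\theta$ by $\theta\one_{(-\infty,z]}$.

To include walls, we call a pair $(\varrho,\theta)$ \emph{admissible} if $\varrho$ is log-concave with integer mass $N\ge1$, the function $\theta:\R\to[0,1]$ is measurable, and
\begin{equation}\label{adm}
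\theta=1\text{ on an interval }J\text{ with }\int_{\R\setminus J}\varrho\le\frac16 .
\end{equation}
Let $\cH=\{pe^{-U}:\deg p<N\}$, where $p$ is a complex polynomial. Let $R(x,y)$ be the reproducing kernel of $\cH$ for the inner product $\int\theta f\bar h$, so that
\begin{equation}\label{extremal}
R(x,x)=\max_{f\in\cH\setminus\{0\}}\frac{|f(x)|^2}{\int\theta|f|^2}.
\end{equation}
The eigenvalues form a determinantal process with kernel $\sqrt{\theta(x)\theta(y)}\,R(x,y)$.

As in \cite{NM,AZ} we write $\PP_N(z)=Z_N(z)/Z_N(\infty)$, where $Z_N(z)$ is the determinant of the moments $\int_{-\infty}^zx^{i+j}\theta e^{-2U}dx$, $0\le i,j<N$. Jacobi's formula for the derivative of a determinant gives
\begin{equation}\label{pressure}
\partial_z\log\PP_N(z)=\theta(z)\,R^z(z,z),
\end{equation}
where $R^z$ is the reproducing kernel with the wall at $z$.

\subsection{Uniform Estimates for Log-concave Densities}

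We write $\|\cdot\|$ for the norm of $L^2(\R)$. This space is the orthogonal sum of the Hardy spaces $H_\pm$ of the upper and lower half-planes, with projections $\Pi_\pm$. The Cauchy transform $\cC h(\zeta)=\frac1{2\pi i}\int\frac{h(t)\,dt}{t-\zeta}$ has boundary values $(\cC h)_\pm=\pm\Pi_\pm h$. With the principal logarithm, set
\[
g(\zeta)=\int\log(\zeta-t)\,\varrho(t)\,dt,\qquad\phi(x)=\pi\int_x^\infty\varrho,
\]
so that $g_\pm=U\pm i\phi$.

Divide the support of $\varrho$ into consecutive intervals $I_1,\dots,I_N$ of unit mass. Let $m_j$ and $\sigma_j$ be the mean and standard deviation of $\varrho$ restricted to $I_j$, and put
\[
E(\zeta)=\prod_{j=1}^N(\zeta-m_j+i\sigma_j).
\]

\begin{lemma}\label{lem:E}
There is an absolute constant $C_0$ such that $\big|\log|E|-U\big|\le C_0$ on $\R$, for every log-concave $\varrho$ of integer mass.
\end{lemma}

Discretising a potential in this way is a classical device, see for example \cite{LS}. The uniformity we need is proved in Appendix \ref{app}.

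For $\mathrm{Im}\,a\le0$, the function $\log|\zeta-a|$ on the upper half-plane is the Poisson integral of its boundary values. The same is therefore true of $\log|E|-\mathrm{Re}\,g$, and so
\begin{equation}\label{Eg}
e^{-C_0}\le|Ee^{-g}|\le e^{C_0}\qquad(\mathrm{Im}\,\zeta>0).
\end{equation}
In the lower half-plane this holds with $E^*(\zeta)=\overline{E(\bar\zeta)}$ in place of $E$.

The next lemma is a quantitative version of the description of $\cH$ as the kernel of a Toeplitz operator (compare \cite{MP}).

\begin{lemma}\label{lem:Hardy}
Let $(\varrho,\theta)$ be admissible.
\begin{itemize}
\item[(a)] If $f=pe^{-U}\in\cH$, then $pe^{-g}$ belongs to the Hardy space of each half-plane, with boundary values $e^{\mp i\phi}f\in H_\pm$.
\item[(b)] $\|f\|^2\le4\int\theta|f|^2$ for all $f\in\cH$.
\item[(c)] For all $r\in L^2(\R)$,
\[
\mathrm{dist}(r,\cH)\le e^{2C_0}\big(\|\Pi_-(e^{-i\phi}r)\|+\|\Pi_+(e^{i\phi}r)\|\big).
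\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) This follows from \eqref{Eg}, since $p/E\in H_+$ and $p/E^*\in H_-$.

(b) The two boundary values in (a) are orthogonal, so $\int|f|^2\cos2\phi=0$. Outside $J$ the phase $\phi$ is within $\pi/6$ of $0$ or of $\pi N$. Hence
\[
\|f\|^2=2\int|f|^2\sin^2\phi\le2\int_J|f|^2+\tfrac12\|f\|^2 .
\]

(c) Let $h\perp\cH$ in $L^2(\R)$ and put $\Psi=e^g\,\cC(he^{-U})$. Since $he^{-U}$ annihilates the polynomials of degree less than $N$, we have $E\,\cC(he^{-U})=\cC(Ehe^{-U})$, and similarly for $E^*$. By Lemma \ref{lem:E} and \eqref{Eg}, it follows that $\Psi_\pm\in H_\pm$ and $\|\Psi_\pm\|\le e^{2C_0}\|h\|$. The jump relation for $\cC$ reads $h=e^{-i\phi}\Psi_+-e^{i\phi}\Psi_-$. Thus
\[
\langle r,h\rangle=\langle\Pi_+(e^{i\phi}r),\Psi_+\rangle-\langle\Pi_-(e^{-i\phi}r),\Psi_-\rangle ,
\]
and we take the supremum over $h$ of norm one.
\end{proof}

\section{The Largest Eigenvalue at a Flat Edge}\label{sec:flat}

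\subsection{The Limiting Hilbert Space}

Consider a sequence of admissible pairs. We index it by $\nu$, but mostly suppress the index. Assume that for some $-\infty\le b<c<\infty$,
\begin{equation}\label{bulk}
\varrho(x)\to\infty\quad\text{for }b<x<c,\qquad\varrho(x)\to0\quad\text{for }x<b\text{ and for }x>c .
\end{equation}
We call $B=(b,c)$ the bulk and put $\Omega=\R\setminus\overline B$. Note that $c$ need not be the end of the support.

Log-concavity gives two consequences of \eqref{bulk}. First, for $c'>c$, comparison with a point of $B$ shows that eventually
\begin{equation}\label{exptail}
\varrho(t)\le\varrho(c')\,e^{-(t-c')}\qquad(t\ge c'),
\end{equation}
with a similar bound to the left of any $b'<b$. Since $N$ is an integer, $u:=e^{2i\phi}$ tends to $1$ pointwise on $\Omega$. Second, $\varrho\to\infty$ uniformly on compact subsets of $B$. By \eqref{adm}, each point of $B$ then eventually lies in $J$, so $\theta\to1$ on $B$.

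\begin{lemma}\label{lem:osc}
Let $h\in L^2(\R)$ vanish outside $B$. Then $uh$ and $\bar uh$ tend to zero weakly, and $\Pi_+(uh)$ and $\Pi_-(\bar uh)$ tend to zero in norm.
\end{lemma}

\begin{proof}
By linearity and density we may take $h=\one_I$, with $I\subset B$ a compact interval. For $\tau\ge0$ the phase $\tau x-2\phi(x)$ has derivative $\tau+2\pi\varrho$, which is monotone on each of two subintervals of $I$. Van der Corput's lemma gives
\[
\Big|\int_I\bar u(x)e^{i\tau x}dx\Big|\le\frac{C}{\tau+\min_I\varrho}.
\]
Taking $\tau=0$ and varying $I$ gives the weak convergence. Squaring and integrating over $\tau\ge0$ gives $\|\Pi_-(\bar uh)\|\to0$. The statements for $u$ follow by conjugation.
\end{proof}

Let $\cE$ be the space of functions holomorphic in $\mathbb C\setminus\overline B$ that belong to the Hardy spaces of both half-planes. These are exactly the functions $\cC h$ with $h\in L^2(B)$. For measurable $\theta_\infty:\Omega\to[0,1]$ define
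\begin{equation}\label{limitform}
\langle F,G\rangle_{\theta_\infty}=\int_B\big(F_+\overline{G_+}+F_-\overline{G_-}\big)+\int_\Omega\theta_\infty F\,\overline G .
\end{equation}
The resulting norm of $\cC h$ is equivalent to $\|h\|$. So $\cE$ is a Hilbert space with a reproducing kernel, which we call $R_\infty$.

\begin{proposition}\label{prop:conv}
Suppose that a sequence of admissible pairs satisfies \eqref{bulk} and that $\theta\to\theta_\infty$ almost everywhere on $\Omega$. Then $R\to R_\infty$ locally uniformly on $(c,\infty)^2$.
\end{proposition}

\begin{proof}
For $f_\nu\in\cH_\nu$ and $F\in\cE$, write $f_\nu\leadsto F$ if $e^{\mp i\phi}f_\nu\to F_\pm$ weakly in $L^2(\R)$.

\emph{Step 1: compactness.} If $\|f_\nu\|$ is bounded, then along a subsequence $e^{\mp i\phi}f_\nu$ have weak limits $F_\pm\in H_\pm$. The two sequences differ by the factor $u$, so $F_+=F_-$ on $\Omega$. Hence $f_\nu\leadsto F=\cC(F_+-F_-)\in\cE$.

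\emph{Step 2: point values.} Fix $c'>c$ and let $g_1(\zeta)=\int_{c'}^\infty\log(\zeta-t)\varrho(t)dt$. By \eqref{exptail}, $g_1\to0$ uniformly on bounded sets, including its boundary values on $\R$. For $f=pe^{-U}\in\cH$, the function $pe^{-g+g_1}$ is holomorphic in $\mathrm{Re}\,\zeta>c'$ and equals $fe^{\mathrm{Re}\,g_1}$ on the real axis.

By Lemma \ref{lem:Hardy}(a), the $L^2$ norm of $pe^{-g}$ on each horizontal line is at most $\|f\|$. The mean value inequality on discs therefore bounds $pe^{-g+g_1}$ locally by a constant times $\|f\|$. In particular, for compact $X\subset(c,\infty)$ and large $\nu$,
\begin{equation}\label{local}
\sup_X|f|\le C_X\|f\|\qquad(f\in\cH).
\end{equation}
If $f_\nu\leadsto F$, then $p_\nu e^{-g}\to F$ at each non-real point. Vitali's theorem now shows that $f_\nu\to F$ locally uniformly on $(c,\infty)$.

\emph{Step 3: approximation.} Given $G\in\cE$, put
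\[
r_\nu=e^{i\phi}G_++\one_B\,e^{-i\phi}G_- .
\]
Since $G_+=G_-$ on $\Omega$, we have
\[
e^{-i\phi}r_\nu=G_++\bar u\,\one_BG_-,\qquad
e^{i\phi}r_\nu=G_-+u\,\one_BG_++(u-1)\one_\Omega G .
\]
The last term tends to zero in norm. By Lemmas \ref{lem:osc} and \ref{lem:Hardy}(c), there are $h_\nu\in\cH_\nu$ with $\|h_\nu-r_\nu\|\to0$. The same two identities and Lemma \ref{lem:osc} show that $h_\nu\leadsto G$. Furthermore, whenever $f_\nu\leadsto F$,
\begin{equation}\label{pairing}
\int\theta f_\nu\overline{h_\nu}
=\int_\R\theta\,e^{-i\phi}f_\nu\,\overline{G_+}+\int_B\theta\,e^{i\phi}f_\nu\,\overline{G_-}+o(1)
\longrightarrow\langle F,G\rangle_{\theta_\infty},
\end{equation}
because $\theta G_\pm$ converge in norm.

\emph{Step 4: the kernels.} Let $y_\nu\to y>c$ and $f_\nu=R(\cdot,y_\nu)$. By Lemma \ref{lem:Hardy}(b) and \eqref{local},
\[
\|f_\nu\|^2\le4f_\nu(y_\nu)\le C\|f_\nu\|,
\]
so $f_\nu$ is bounded. Let $F$ be a subsequential limit as in Step 1. The left side of \eqref{pairing} equals $\overline{h_\nu(y_\nu)}$, which tends to $\overline{G(y)}$ by Step 2. As $G$ is arbitrary, $F=R_\infty(\cdot,y)$. By Step 2 again, $R(x_\nu,y_\nu)\to R_\infty(x,y)$ whenever $x_\nu\to x>c$. This is the required convergence.
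\end{proof}

\subsection{Diagonalisation of the Limiting Kernel}

Define
\[
w(x)=\frac{x-c}{x-b}\quad\text{if }b>-\infty,\qquad w(x)=x-c\quad\text{if }b=-\infty .
\]
Let $P_\tau=P_{-1/2+i\tau}$ be the Legendre function. It satisfies $|P_\tau(t)|\le P_\tau(1)=1$ for real $\tau$ and $t\ge1$. We use two classical facts, for which see \cite{Yafaev}. The Mehler-Fock transform $f\mapsto\int_1^\infty P_\tau(t)f(t)dt$ is unitary from $L^2(1,\infty)$ onto $L^2((0,\infty),\tau\tanh\pi\tau\,d\tau)$. It diagonalises the operator with kernel $1/(t_1+t_2)$, by Mehler's formula
\begin{equation}\label{Mehler}
\int_1^\infty\frac{P_\tau(t_1)}{t_1+t_2}\,dt_1=\frac{\pi}{\cosh\pi\tau}\,P_\tau(t_2),\qquad t_2\ge1 .
\end{equation}
For $0<\kappa\le1$ we introduce the continuous kernel
\begin{equation}\label{Kkappa}
\cK_\kappa(t_1,t_2)=\int_0^\infty\frac{\tau\tanh\pi\tau}{\kappa+2\cosh\pi\tau}\,P_\tau(t_1)P_\tau(t_2)\,d\tau,\qquad t_1,t_2\ge1 .
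\end{equation}

\begin{proposition}\label{prop:diag}
Let $\theta_\infty=\kappa\one_{(c,z)}$, where $z=\infty$ is allowed if $b$ is finite, and put $t(x)=(w(z)/w(x))^{1/2}$. Then for $x,y\in(c,z)$,
\begin{equation}\label{Rinf}
R_\infty(x,y)=\sqrt{t'(x)t'(y)}\;\cK_\kappa(t(x),t(y)).
\end{equation}
If $z$ is finite, then
\begin{equation}\label{alpha}
\kappa R_\infty(z,z)=\alpha(\kappa)\frac{w'(z)}{w(z)},\qquad
\alpha(\kappa)=\frac1{16}-\frac{\arccos^2(\kappa/2)}{4\pi^2}.
\end{equation}
In particular $\alpha(1)=\frac1{16}-\frac1{36}=\frac5{144}$.
\end{proposition}

\begin{proof}
We first find the kernel for $\theta_\infty=0$, which is the Szeg\H o kernel of the slit plane. Let $\gamma=w^{1/4}$, with the principal branch, and for $y>c$ put
\[
S(\zeta,y)=\frac{\gamma(\zeta)/\gamma(y)-\gamma(y)/\gamma(\zeta)}{4\pi(\zeta-y)},\qquad
T(\zeta)=\frac{\gamma(\zeta)/\gamma(y)+\gamma(y)/\gamma(\zeta)}{4\pi(\zeta-y)} .
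\]
The function $S(\cdot,y)$ has singularities of order $1/4$ at the finite ends of $B$ and is $O(|\zeta|^{-3/4})$ at infinity, so it belongs to $\cE$. On $B$ we have $\gamma_+=i\gamma_-$, whence $\overline{S_+}=S_-=-iT_+$ and $\overline{S_-}=S_+=iT_-$. For $F=\cC h$ with $h\in C_c^\infty(B)$, the residue theorem gives
\[
\langle F,S(\cdot,y)\rangle_0=-i\int_B\big((FT)_+-(FT)_-\big)=2\pi\,\mathrm{Res}_{\zeta=y}(FT)=F(y).
\]
Such $F$ are dense, so $S$ is the reproducing kernel for $\theta_\infty=0$.

Pairing $R_\infty(\cdot,y)$ with $S(\cdot,x)$ in the inner product \eqref{limitform} now gives
\begin{equation}\label{inteq}
R_\infty(x,y)+\kappa\int_c^zS(x,s)R_\infty(s,y)\,ds=S(x,y).
\end{equation}
The identity $w(x)-w(y)=\sqrt{w'(x)w'(y)}\,(x-y)$ shows that
\[
S(x,y)=\frac{\sqrt{t'(x)t'(y)}}{2\pi\,(t(x)+t(y))},
\]
and $t$ maps $(c,z)$ onto $(1,\infty)$. By \eqref{Mehler}, the operator with kernel $S$ on $L^2(c,z)$ is thus unitarily equivalent to multiplication by $1/(2\cosh\pi\tau)$. So \eqref{inteq} has a unique solution in $L^2(c,z)$, and this solution is \eqref{Rinf}.

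For finite $z$, formula \eqref{Rinf} extends to $x=y=z$ by continuity. Since $|t'(z)|=w'(z)/(2w(z))$, the first identity in \eqref{alpha} holds with
\begin{equation}\label{alphaint}
\alpha(\kappa)=\frac\kappa2\int_0^\infty\frac{\tau\tanh\pi\tau}{\kappa+2\cosh\pi\tau}\,d\tau
=\frac1{4\pi^2}\int_{-\infty}^\infty\log\Big(1+\frac{\kappa}{2\cosh s}\Big)ds ,
\end{equation}
where we integrated by parts. Put $\kappa=2\cos\eta$. The integral $\int_\R(\cosh s+\cos\eta)^{-1}ds=2\eta/\sin\eta$ gives $d\alpha/d\eta=-\eta/(2\pi^2)$. As $\alpha$ vanishes at $\eta=\pi/2$, we obtain \eqref{alpha}.
\end{proof}

\subsection{The Limit Law}

We say that a sequence of ensembles has a \emph{flat edge} $(b,c,d)$, where $-\infty\le b<c<d\le\infty$ and $b,d$ are not both infinite, if the following hold after affine changes of variable. The densities $\varrho$ are log-concave and satisfy \eqref{bulk}, and $\theta=e^{-NA}$ satisfies
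\begin{equation}\label{flat}
\theta\to1\text{ on }(c,d),\qquad\theta\to0\text{ on }(-\infty,b)\cup(d,\infty),\qquad\int_d^\infty\theta\to0 .
\end{equation}

\begin{theorem}\label{thm:flat}
At a flat edge $(b,c,d)$,
\begin{equation}\label{flatlaw}
\PP_N(z)\longrightarrow\Big(\frac{w(z)}{w(d)}\Big)^{5/144},\qquad c<z<d .
\end{equation}
The points $(w(d)/w(\lambda_i))^{1/2}$, for the eigenvalues $\lambda_i\in(c,d)$, converge in law, in the vague topology, to the determinantal process on $(1,\infty)$ with kernel $\cK_1$.
\end{theorem}

\begin{proof}
We first show that $\lmax$ does not escape to $+\infty$. The functions
\[
\frac{\sqrt{\sigma_j/\pi}}{x-m_j+i\sigma_j}\prod_{l<j}\frac{x-m_l-i\sigma_l}{x-m_l+i\sigma_l},\qquad j=1,\dots,N,
\]
form an orthonormal basis of $\{p/E:\deg p<N\}\subset L^2(\R)$, the Takenaka-Malmquist basis. Together with \eqref{extremal} and Lemmas \ref{lem:E} and \ref{lem:Hardy}(b), this gives
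\[
R(x,x)\le C\sum_{j=1}^N\frac{\sigma_j}{(x-m_j)^2+\sigma_j^2}.
\]
Since $|I_j|\ge2\sigma_j$, the interval $I_j$ contains an interval $I_j'$ of length $\sigma_j$ with one end at $m_j$. The $j$-th term of the sum is at most $2\int_{I_j'}(x-t)^{-2}dt$.

By \eqref{exptail}, the points separating the $I_j$ eventually lie in $(b-1,c+1)$. Also $I_N\subset(c-1,\infty)$ eventually, so \eqref{exptail} bounds $m_N$ and $\sigma_N$. In the same way $m_1$ and $\sigma_1$ are bounded if $b$ is finite. Hence the $I_j'$, which do not overlap, all lie in $(b-C_1,c+C_1)$ for some constant $C_1$, and
\[
R(x,x)\le C\int_{b-C_1}^{c+C_1}\frac{dt}{(x-t)^2},\qquad x\ge c+C_1+1 .
\]
The right side is bounded, and it is $O(x^{-2})$ when $b$ is finite. Now $1-\PP_N(Z)\le\int_Z^\infty\theta(x)R(x,x)dx$. Using \eqref{flat} if $d$ is finite, and the decay $O(x^{-2})$ otherwise, we get
\begin{equation}\label{tight}
\lim_{Z\to\infty}\limsup_{\nu\to\infty}\big(1-\PP_N(Z)\big)=0 .
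\end{equation}

Next fix $c<z<Z$ with $z<d$. For large $\nu$ the pair with a wall at $x$ is admissible for every $x\in[z,Z]$. By \eqref{extremal}, \eqref{pressure}, \eqref{local} and Lemma \ref{lem:Hardy}(b), the derivative $\partial_x\log\PP_N(x)$ is uniformly bounded on $[z,Z]$, and it tends to zero for $x>d$. For $x<d$ the limiting weight with the wall is $\one_{(c,x)}$, so Propositions \ref{prop:conv} and \ref{prop:diag} give
\[
\partial_x\log\PP_N(x)\longrightarrow\frac5{144}\,\frac{w'(x)}{w(x)} .
\]
Integrating over $[z,Z]$ and using \eqref{tight} proves \eqref{flatlaw}.

Finally, the same propositions with $\theta_\infty=\one_{(c,d)}$ show that the correlation kernels converge boundedly on compact subsets of $(c,d)^2$ to \eqref{Rinf}, with $\kappa=1$ and $z=d$. By Hadamard's inequality we may pass to the limit term by term in the Fredholm series for the Laplace functionals. This proves the second statement.
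\end{proof}

\section{Multi-critical and Infinitely Flat Potentials}\label{sec:apply}

Throughout this section $n=2k+1/2$.

\subsection{The Case of an Order Growing with $N$}

The derivative $V_k'$ is the polynomial part at infinity of the spectral curve $y(x)=2\pi c_k\,x^{1/2}(x-1)^n$. Indeed, this polynomial part minus $y$ vanishes at infinity and has the same jump across $[0,1]$ as $2\int\rho_k(t)(x-t)^{-1}dt$. It follows that $A'=y$ outside $[0,1]$, so $A(x)$ is the integral of $|y|$ between $x$ and the nearest end of the support, as in \cite{AZ}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to prove \eqref{mainlaw} along sequences for which $q\to q_*\in[0,1]$. Put $\delta=1-q$ and $\Lambda=nq$. Under $\rho_k$ the variable $nx$ converges in law to a Gamma variable of shape $3/2$, which has unbounded support. Since it exceeds $\Lambda$ with probability $1/N\to0$, we have $\Lambda\to\infty$.

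In the variable $\xi=(x-q)/(q\delta)$ the density is
\[
\varrho(\xi)=M(1+\delta\xi)^{1/2}(1-q\xi)^n,\qquad-\frac1\delta\le\xi\le\frac1q,\qquad M=Nc_kq^{3/2}\delta^{n+1}.
\]
It is log-concave and has mass one on $\xi\ge0$. For $0\le\xi\le1/q$ we have
\[
(1-q\xi)^n\le\varrho(\xi)/M\le e^{-(\Lambda-1/2)\xi}.
\]
Integration gives $\Lambda-1/2\le M\le\Lambda+1$. Hence $\varrho(\xi)\to0$ for $\xi>0$. For $-1/\delta<\xi<0$ we have $\varrho(\xi)\ge M(1+\delta\xi)^{1/2}$. So \eqref{bulk} holds with $b=-1/(1-q_*)$ and $c=0$.

Outside the support, $NA(\xi)$ is the integral of $2\pi M|1+\delta t|^{1/2}|1-qt|^n$ between $\xi$ and the nearest end point. For $\xi<b$ it tends to infinity, because $M$ does. Put $d=2/q_*$. If $q_*=0$, every fixed $\xi>0$ eventually lies in the support, where $A=0$. If $q_*>0$ and $0<\xi<d$, then $NA(\xi)\le CM(1-\varepsilon)^n$ for some $\varepsilon>0$, and this tends to zero as $M\le n+1$. For $\xi\ge2/q$ we have $NA(\xi)\ge2\pi M(\xi-2/q)$. This verifies \eqref{flat}.

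Theorem \ref{thm:flat} now gives the limiting distribution function
\[
\left[\frac{(2-q_*)\,\xi}{2\,(1+(1-q_*)\xi)}\right]^{5/144},\qquad0<\xi<2/q_* .
\]
Written in the variable $\xi$, the function subtracted in \eqref{mainlaw} is this expression with $q$ in place of $q_*$. Distribution functions that converge to a continuous distribution function converge uniformly, so \eqref{mainlaw} follows.

Lastly, $M\sim\Lambda$ and $c_k\sim n^{3/2}/\Gamma(3/2)$ give
\[
-(n+1)\log\delta=\log N+\tfrac12\log\Lambda+O(1).
\]
The left side is at least $\Lambda$, so it is asymptotic to $\log N$.
\end{proof}

\subsection{The Case of the Higher Order Tracy-Widom Distributions}

We use the following special case of \cite[Theorem 1.9]{DDL}, rescaled by a constant to the normalisation of \cite{CIK,CO}. Let $V$ be even and real analytic, with $V(x)/\log(1+x^2)\to\infty$. Suppose that its spectral density is $\psi(x)(a^2-x^2)^n$ with $\psi>0$ on $[-a,a]$, and that $A>0$ outside $[-a,a]$. Put $x=a+\epsilon s$, where $\pi N\psi(a)(2a)^n\epsilon^{n+1}=1$. Then, for fixed $k\ge1$ and $N\to\infty$, the correlation kernel in the variable $s$ converges to $K^{(k)}$ locally uniformly on $\R^2$.

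\begin{proof}[Proof of Theorem \ref{thm:TW}]
Take the even polynomial potential with $a=1$ and constant $\psi$. Its derivative is the polynomial part of $2\pi\psi\,(x^2-1)^n$. In the variable $s$,
\begin{align}
\varrho(s)&=\frac1\pi(-s)^n\Big(1+\frac{\epsilon s}2\Big)^n&&(-2/\epsilon\le s\le0),\label{symrho}\\
NA(s)&=2\int_0^st^n\Big(1+\frac{\epsilon t}2\Big)^ndt&&(s\ge0).\label{symA}
\end{align}
The density is log-concave.

First fix $k$. For $s\ge1$ and $f=pe^{-U}\in\cH$, the function $pe^{-g}$ is holomorphic in the unit disc about $s$. The mean value inequality and Lemma \ref{lem:Hardy}(a) give $|f(s)|^2\le\frac2\pi\|f\|^2$. So for $s\ge1$ the diagonal of the correlation kernel is at most $\frac8\pi e^{-2(s-1)}$, uniformly in $N$. By Hadamard's inequality and the quoted result, the Fredholm series converge, and $\PP_N(s)\to F_k(s)$ for each real $s$.

Now fix $s_0\in(-1,1)$. Choose $N=N_k$ so large that $n\epsilon\le1/k$ and $|\PP_N-F_k|\le1/k$ at $s_0$ and at $-1$. As $k\to\infty$, the factor $(1+\epsilon s/2)^n$ tends to $1$ locally uniformly. By \eqref{symrho} and \eqref{symA}, this sequence has a flat edge $(-\infty,-1,1)$. Theorem \ref{thm:flat} proves \eqref{Finf} at $s_0$, and the end points follow by monotonicity.

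For the last assertion let $r=n^{1/n}$. Take any sequence $z=z_k\in[-1,0]$ and put $\ell=z+r$, so that $n\ell\ge n(r-1)\ge\log n$. In the variable $\xi=(s+r)/\ell$, the density at fixed $\xi$ is
\[
\frac{n\ell}{\pi}\Big(1-\frac{\ell\xi}r\Big)_+^n\,(1+o(1)).
\]
This satisfies \eqref{bulk} with $b=-\infty$ and $c=0$. The wall at $z$ lies at $\xi=1$, and the limiting weight is $\one_{(0,1)}$. By \eqref{pressure} and Propositions \ref{prop:conv} and \ref{prop:diag},
\[
(z+r)\,\partial_z\log\PP_N(z)\longrightarrow\frac5{144}.
\]
Since $z_k$ was arbitrary, this holds uniformly on $[-1,0]$. Therefore
\[
\log\frac{\PP_N(0)}{\PP_N(-1)}=\Big(\frac5{144}+o(1)\Big)\log\frac r{r-1}=\Big(\frac5{144}+o(1)\Big)\log k .
\]
As $\PP_N(0)\to2^{-5/144}$ and $|F_k(-1)-\PP_N(-1)|\le1/k$, the assertion follows.
\end{proof}

\subsection{The Case of a Fixed Potential}

The same law occurs for potentials independent of $N$, if the edge is flat to infinite order in the following sense.

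\begin{corollary}\label{cor:fixed}
Let $\rho$ be log-concave, with support ending at $a<\infty$, and let $A$ be convex and positive on $(a,\infty)$. Suppose that for every $\eta\in(0,1)$,
\begin{equation}\label{rapid}
\frac{\rho(a-\eta r)}{\rho(a-r)}\to0\quad\text{and}\quad\frac{A(a+\eta r)}{A(a+r)}\to0\qquad\text{as }r\downarrow0 .
\end{equation}
Define $q<a<q'$ by $N\int_q^a\rho=NA(q')=1$. Then $(\lmax-q)/(q'-q)$ has the limiting distribution function $s^{5/144}$ on $[0,1]$.
\end{corollary}

\begin{proof}
We show that there is a flat edge $(-\infty,0,1)$ in the variable $\xi=(x-q)/(q'-q)$. By \eqref{rapid} and log-concavity, $\rho$ decreases near $a$. Hence for small $r$,
\[
\int_{a-r}^a\rho\le r\rho(a-\eta r)+(1-\eta)\,r\rho(a-r).
\]
Since $\eta$ is arbitrary, the integral is $o(r\rho(a-r))$. Taking $r=a-q$ gives $\varrho(0)\to\infty$, and so $\varrho(\xi)\to\infty$ for $\xi<0$. For $\xi>0$, log-concavity gives $1\ge\int_0^{\xi/2}\varrho\ge\frac\xi2\sqrt{\varrho(0)\varrho(\xi)}$, so $\varrho(\xi)\to0$.

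Let $r'=q'-a$. The point with coordinate $\xi$ lies to the left of $a+\xi r'$ if $\xi<1$, and to its right if $\xi>1$. By \eqref{rapid}, $NA\to0$ for $0<\xi<1$ and $NA\to\infty$ for $\xi>1$. Convexity gives $NA\ge\xi$ for $\xi\ge1$, so \eqref{flat} follows by dominated convergence.
\end{proof}

For example, take $\rho(x)\propto e^{-1/(1-x^2)}$ on $[-1,1]$, and $A'(x)=\mathrm{sgn}(x)\,e^{-1/(x^2-1)}$ for $|x|>1$. The potential is $C^\infty$, and both $1-q$ and $q'-1$ are asymptotic to $1/(2\log N)$. So $2(\lmax-1)\log N$ has the limit law on the right of \eqref{Finf}.

Densities with non-compact support were set aside in \cite{AZ}, and Theorem \ref{thm:flat} covers some of them. Let $\rho(x)=e^{-x}$ on $[0,\infty)$ and let $A>0$ on $(-\infty,0)$. In the variable $\xi=x/\log N$ we have $\varrho(\xi)=N^{1-\xi}\log N$ for $\xi\ge0$, which gives a flat edge $(0,1,\infty)$. Hence $\lmax/\log N$ has the limiting distribution function $(1-1/s)^{5/144}$.

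\section{The Exponent as a Sum over Instantons}\label{sec:inst}

We now compare the result with the tunnelling picture. Nothing in the proofs depends on this section. For a cut $[b,c]$, the one-instanton term of \cite{AZ}, before the integral is approximated by its end point, can be written as
\[
\log\PP_N(z)\approx-\int_z^\infty\frac{c-b}{8\pi(x-b)(x-c)}\,e^{-NA(x)}\,dx .
\]
The prefactor is $w'(x)/(8\pi w(x))$, which is the diagonal $S(x,x)$ of the Szeg\H o kernel. If $e^{-NA}$ is replaced by $\one_{(c,d)}$, this formula predicts a power law of the form \eqref{flatlaw}, but with the exponent $1/(8\pi)\approx0.0398$.

The parameter $\kappa$ of Proposition \ref{prop:diag} is a weight for each eigenvalue that has left the bulk, so its powers count instantons. Expanding \eqref{alphaint} and using $\int_\R(2\cosh s)^{-l}ds=\Gamma(l/2)^2/(2\Gamma(l))$ gives
\[
\alpha(\kappa)=\frac1{8\pi^2}\sum_{l=1}^\infty(-1)^{l-1}\frac{\Gamma(l/2)^2}{l!}\,\kappa^l
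=\frac{\kappa}{8\pi}-\frac{\kappa^2}{16\pi^2}+\frac{\kappa^3}{192\pi}-\dots
\]
\emph{At a flat edge every instanton sector contributes at order one, and all sectors have the same dependence on the position of the wall.} Their sum at $\kappa=1$ lowers the exponent to $5/144\approx0.0347$. An integral of the type \eqref{alphaint} is also familiar from the persistence exponent of the Potts chain \cite{DHP}.

\section{Conclusion}\label{sec:concl}

We have found the limit law of the largest eigenvalue for the potentials $V_k$ when $k$ and $N$ both tend to infinity, and the large $k$ limit of the undeformed higher order Tracy-Widom distributions. Both follow from Theorem \ref{thm:flat}. In the limit the ensemble retains only the ends of the bulk and the end of the interval on which tunnelling is free. A M\"obius map brings these three points to a standard position, which explains why one formula covers all regimes.

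Two questions remain open. Our argument uses compactness and gives no rate of convergence in \eqref{mainlaw}. It also relies on the determinantal structure of Hermitian ensembles, so it does not decide what happens for other values of the Dyson index.

\appendix

\section{Properties of Log-concave Spectral Densities}\label{app}

Here we prove Lemma \ref{lem:E}. All constants are absolute. We use two standard facts. A log-concave probability density with mean $0$ and variance $1$ is bounded by $Ce^{-|t|/C}$ \cite[Theorem 2]{KS}. The tail integral of a log-concave function is log-concave \cite{Prekopa}.

We first estimate the error from one interval. For a log-concave probability density $\psi$ with mean $0$ and variance $1$, put
\[
D(s)=\log|s+i|-\int\log|s-t|\,\psi(t)\,dt .
\]
The exponential bound shows that $|D(s)|\le C$ for $|s|\le2$. For $|s|>2$ we use the vanishing mean to write
\[
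D(s)=\tfrac12\log(1+s^{-2})-\int\Big(\log\Big|1-\frac ts\Big|+\frac ts\Big)\psi(t)\,dt .
\]
For $|t|\le|s|/2$ the bracket has modulus at most $t^2/s^2$, and the rest of the integral is exponentially small in $|s|$. So $|D(s)|\le C/(1+s^2)$ for all real $s$. The restriction of $\varrho$ to $I_j$ is a log-concave probability density. Standardising it and summing over $j$, we obtain
\begin{equation}\label{sumj}
\big|\log|E(x)|-U(x)\big|\le C\sum_{j=1}^N\frac{\sigma_j^2}{(x-m_j)^2+\sigma_j^2}.
\end{equation}

It remains to bound this sum. Let $x_1<\dots<x_{N-1}$ be the points separating the intervals, put $x_0=-\infty$ and $x_N=\infty$, and choose $i$ with $x_{i-1}\le x\le x_i$. Consider an index $j$ with $i+2\le j\le N-1$. The function $-\log\int_t^\infty\varrho$ is convex and equals $-\log(N-l)$ at $t=x_l$. Comparing its slopes on $[x_i,x_{j-1}]$ and $[x_{j-1},x_j]$ gives
\begin{align*}
\frac{\sigma_j}{m_j-x}\le\frac{x_j-x_{j-1}}{x_{j-1}-x_i}
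&\le\frac{\log\frac{N-j+1}{N-j}}{\log\frac{N-i}{N-j+1}}\\
&\le\frac{N-i}{(N-j)(j-1-i)}\le\frac2{N-j}+\frac1{j-1-i}.
\end{align*}
The sum of the squares of these bounds is at most an absolute constant. The indices $2\le j\le i-2$ are treated in the same way after a reflection. The remaining indices lie in $\{1,i-1,i,i+1,N\}$, and each contributes at most $1$ to the sum in \eqref{sumj}. This proves Lemma \ref{lem:E}.\qed

\end{document}
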